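# Cost-Sensitive Sample Bounds for Probably Approximately Optimal Derivation Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an and-or inference tree with total arc cost $C$, whose $n$ retrievals succeed independently with unknown probabilities. Greiner and Orponen showed that $O((nC/\epsilon)^2\ln(n/\delta))$ fully observed queries suffice to find, with probability $1-\delta$, a strategy whose expected cost is within $\epsilon$ of optimal. Later work made the dependence on $n$ linear. This paper shows that $O((C/\epsilon)^2(n_{\rm eff}+\ln(2/\delta)))$ queries suffice, where $n_{\rm eff}=(\sum_k\sqrt{\ell_k})^2/C$ and the $\ell_k$ are the path costs in the tree's longest-path decomposition. This quantity never exceeds $n$, and it can stay bounded as $n$ grows. The success probabilities are arbitrary, and the algorithm makes one call to an optimizer for known probabilities. A finer form of the bound is optimal up to a constant factor for every list of path costs in which no path carries more than a quarter of the total, provided $\delta\le1/16$.

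## 1 Introduction

The speed of a backward-chaining system depends on the order in which it tries its rules and retrievals. The best order depends on how often each retrieval succeeds, and this usually has to be estimated from sample queries. Since each sample requires a complete search, we want to use as few as possible.

The PAO algorithm of Greiner and Orponen [GO91] uses $\lceil 2(nC/\epsilon)^2\ln(2n/\delta)\rceil$ samples. The best general bound we know of is linear in $n$: a theorem of Guo, Huang, Tang and Zhang [GHTZ21] on product distributions gives $O(n(C/\epsilon)^2\ln(1/\delta))$. Both formulae count every retrieval equally, however little it costs and however much of its derivation it shares with others. This paper gives a formula that accounts for both effects.

The remainder of this section gives an example. Section 2 defines the task, and Section 3 presents the algorithm and the main theorem. Section 4 gives lower bounds and an extension to other knowledge bases. The two longer proofs are in the appendices.

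**Framework:** Suppose a knowledge base has $n$ rules $\mathtt{Reason}_k(x)\Rightarrow\mathtt{Approve}(x)$, and that checking the $k$th reason has cost proportional to $k^{-\beta}$, for a fixed $\beta>1$. At constant confidence, [GHTZ21] asks for $O(n(C/\epsilon)^2)$ samples. One can remove the $n$ by performing the cheapest retrievals unconditionally and applying that bound to the rest, but this worsens the dependence on $\epsilon$. Our bound does better:

| | [GHTZ21], after removing cheap retrievals | Theorem 1 |
|---|---|---|
| $\beta>2$ | $(C/\epsilon)^{2+1/(\beta-1)}$ | $(C/\epsilon)^2$ |
| $\beta=2$ | $(C/\epsilon)^3$ | $(C/\epsilon)^2\ln^2(C/\epsilon)$ |
| $1<\beta<2$ | $(C/\epsilon)^{1+\beta/(\beta-1)}$ | $(C/\epsilon)^{\beta/(\beta-1)}$ |

The last column holds for every and-or tree with these path costs, whatever its depth. If the $n$ path costs are all equal, then $n_{\rm eff}=n$, and Theorem 2 shows that no gain is possible in general.

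These sample sizes can be far too small to estimate the cost of every strategy accurately. The proof uses the weaker fact that *nearly optimal* strategies are insensitive to the details of a cheap part of the tree. A strategy that lost much through ignorance of such a part could be improved by searching it.

## 2 The PAO Task

An **and-or tree** $G$ is a rooted tree whose internal nodes are labeled "and" or "or", and whose $n$ leaves are retrievals. These are the inference hyper-trees of [GO91, Section 3], with a rule of several antecedents written as an and-node. The tree is **disjunctive** if it has only or-nodes. The cost $c(v)\ge0$ of a node is that of the arc into it (zero for the root), and $C=\sum_v c(v)>0$.

A query determines a vector $x$ of retrieval outcomes, drawn from an unknown product distribution $P$. A **strategy** $\Theta$ visits nodes adaptively, each at most once and only after its parent. It pays for each visit and sees the outcome of each visited leaf. It may stop only when the outcomes seen logically determine the value of the root.

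We identify a strategy with its cost function $f(x)\in[0,C]$. We write $\mathrm{OPT}(P)=\min_f E_P[f]$, and call $E_P[f]-\mathrm{OPT}(P)$ the **excess** of $f$.

The learner knows $G$ and sees all $n$ outcomes for each of $M$ independent queries. With probability at least $1-\delta$, it must return a strategy of excess at most $\epsilon$.

**Notes:** $E_P$ averages over the query being answered, and $\mathbb E$ over the training sample. We put $\langle f,g\rangle=E_P[fg]$ and $\|g\|^2=\langle g,g\rangle$. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

## 3 The PAO$_c$ Algorithm

### 3.1 Definitions

- The **height** of a node is the largest cost of a path from it to a leaf, counting both ends. Join each internal node to one child of greatest height. This partitions $G$ into $n$ **long paths**, with costs $\ell_1\ge\dots\ge\ell_n$ summing to $C$. Define
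$$\varphi(\ell)=\min\Big\{\ell,\sqrt{\ell C/M}\Big\},\qquad R=R(M)=\sum_k\varphi(\ell_k),\qquad n_{\rm eff}=\frac1C\Big(\sum_k\sqrt{\ell_k}\Big)^2 .$$
Then $R\le C\sqrt{n_{\rm eff}/M}$, and $n_{\rm eff}\le n$ by Cauchy–Schwarz.

- In a **three-valued tree**, every node $v$ has an outcome $x_v$ from a known set $\Omega_v\subseteq\{0,1,*\}$, revealed when $v$ is visited. Leaves cannot have outcome $*$, and the root may have positive cost. The value of $v$ is $x_v$ if $x_v\ne*$, and otherwise the "and" or "or" of its children's values. Strategies are defined as before.

### 3.2 The Algorithm

Given $M$, PAO$_c$ calls three subroutines. The last two follow [GO91].

**MERGE** builds a three-valued tree $G'$. Let $\theta=C/M$. Call a long path *big* if its cost is at least $\theta$, and *small* otherwise. If no path is big, then $R=C$ and any strategy may be returned. Otherwise the big paths form a subtree containing the root.

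On a big path of cost $\ell$, label each node $v$ with $\lfloor a(v)/\sqrt{\ell\theta}\rfloor$, where $a(v)$ is the cost of the path from its top through $v$. Cut the path wherever the label changes, and also directly below each node from which another big path hangs. A *piece* is one of the resulting segments, together with the subtrees of small paths hanging from it.

The pieces are the nodes of $G'$. A piece has the total cost of its nodes, and the gate of the last node of its segment. All its child pieces hang from that last node.

Once the retrievals inside a piece are fixed, the value of its top node is a monotone function of one bit, namely the gate applied to the child pieces. The outcome of the piece is $0$ or $1$ if this function is that constant, and $*$ if it is the identity. For a childless piece, the outcome is the value of its top node. We let $\Omega_v$ be the set of attainable outcomes. Distinct pieces have independent outcomes.

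**FIND-PROBS** draws $M$ queries and computes the empirical distribution $\hat P_v$ of each piece's outcome.

**FIND-OPTDS** returns an optimal strategy for $G'$ under $\hat P=\prod_v\hat P_v$. Reading "visit a piece" as "visit all its nodes" makes this a strategy for $G$ with the same cost.

### 3.3 Proofs

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. For every and-or tree, every product distribution $P$, every $M\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ the strategy returned by* PAO$_c$ *has excess at most*
$$\kappa\left(\sum_{k=1}^n\min\Big\{\ell_k,\sqrt{\ell_kC/M}\Big\}+C\sqrt{\frac{\ln(2/\delta)}{M}}\right).$$
*In particular, $M=\lceil2\kappa^2(C/\epsilon)^2(n_{\rm eff}+\ln(2/\delta))\rceil$ queries suffice for the PAO task.*

Merging leaves so few pieces that the estimation error is essentially linear. A sensitivity lemma then bounds the effect of the linear part.

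**Lemma 3.1 (Merging).** *The tree $G'$ has $K\le3R/\theta$ nodes, and its optimal cost exceeds that of $G$ by at most $R$. It can be partitioned into downward paths, each ending at a leaf, whose costs $L_k$ satisfy $\sqrt\theta\sum_k\sqrt{L_k}\le R$.*

*Proof.* A big path of cost $\ell$ has at most $\sqrt{\ell/\theta}+1$ labels and causes at most one further cut. It therefore accounts for at most $3\sqrt{\ell/\theta}=3\varphi(\ell)/\theta$ pieces.

Next, simulate an optimal strategy for $G$. When it first enters a piece, visit that piece in $G'$, and draw the piece's retrieval outcomes at random, conditionally on the outcome observed. When the simulation stops, the observed pieces determine the root. The extra cost is at most $\ell$ for each small path. On a big path, only the last segment entered can be incomplete, which adds at most $\sqrt{\ell\theta}$. Fixing the best random choices gives a deterministic strategy.

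Finally, the pieces along a big path form a path of cost $\ell+m$, where $m$ is the cost of the small paths absorbed. Since $\ell\ge\theta$, we have $\sqrt{\theta(\ell+m)}\le\sqrt{\theta\ell}+m$. Sum over the big paths. $\square$

**Lemma 3.2 (Products).** *Let $\mu$ be a distribution, and suppose that $|D_k|\le1/2$, $E_\mu D_k=0$ and $E_\mu\prod_k(1+D_k)=1$. Then, for every $f$ with values in $[0,C]$,*
$$\Big|E_\mu\Big[f\Big(\prod_k(1+D_k)-1-\sum_kD_k\Big)\Big]\Big|\le C\sum_kE_\mu D_k^2 .$$

*Proof.* The factor multiplying $f$ has mean zero. It is at least $-\sum D_k^2$, because $e^s\ge1+s$ and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. So its positive and negative parts each have mean at most $\sum E_\mu D_k^2$. $\square$

To apply this lemma to unbounded functions, we **clip** them. Suppose $E_P[D\mid\sigma]=0$ for some function $\sigma$ of $x$, possibly constant. Let $[D]$ be $D$ truncated to $[-\frac14,\frac14]$, and let $\tilde D=[D]-E_P[[D]\mid\sigma]$. Then $|\tilde D|\le1/2$ and $E_P[\tilde D\mid\sigma]=0$. Both $[y]^2$ and $|y-[y]|$ are at most $\min\{y^2,|y|\}$, so
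$$\|\tilde D\|^2\le E_P\min\{D^2,|D|\},\qquad E_P|D-\tilde D|\le2E_P\min\{D^2,|D|\}.\tag{1}$$

Call $Z$ **additive** if $Z=\sum_vZ_v(x_v)$ with every $E_PZ_v=0$. The next lemma is proved in Appendix A.

**Lemma 3.3 (Sensitivity).** *Let $P$ be a product distribution on a three-valued tree of total cost $C$. Suppose the tree is partitioned into downward paths of costs $L_k$, each ending at a leaf. There is a seminorm $N$ on additive functions such that:*

*(a) for every strategy $f$ and every additive $Z$,*
$$\langle f,1+Z\rangle\ge\mathrm{OPT}(P)-N(Z)-5C\|Z\|^2;$$

*(b) if a random additive $Z$ satisfies $\mathbb E\langle g,Z\rangle^4\le7\|g\|^4/M^2$ for all $g$, then*
$$\mathbb EN(Z)\lesssim\sqrt{C/M}\,\sum_k\sqrt{L_k}.$$

We now isolate the linear part of the error. For later use, let node $v$ be observed $m_v$ times; in Theorem 1, $m_v=M$. Put $\Delta_{vb}=\hat P_v(b)-P_v(b)$, call outcome $b$ *common* if $P_v(b)\ge1/m_v$, and define
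$$Z=\sum_vZ_v,\qquad Z_v(x_v)=\sum_{b\text{ common}}\Delta_{vb}\Big(\frac{\mathbf 1\{x_v=b\}}{P_v(b)}-1\Big).$$

For any function $g$, let $g_v(b)=E_P[g\mid x_v=b]-E_Pg$ for common $b$, and $g_v(b)=0$ otherwise. If $x_v^{(s)}$ is the $s$th observation of $v$, then
$$\langle g,Z\rangle=\sum_v\sum_{s=1}^{m_v}\frac{g_v(x_v^{(s)})-E_Pg_v}{m_v},\qquad\sum_v\|g_v\|^2\le\|g\|^2.\tag{2}$$
The summands are independent and centered. The second relation follows from Bessel's inequality.

**Lemma 3.4 (Sampling).**

*(a) The $Z_v$ are independent, $\mathbb EZ_v=0$, and $\mathbb E\|Z_v\|^2\le2/m_v$.*

*(b) If all $m_v=M$, then $\mathbb E\langle g,Z\rangle^4\le7\|g\|^4/M^2$ for every $g$.*

*(c) There are independent $\gamma_v\ge0$ with $\mathbb Ee^{m_v\gamma_v/12}\le5$ such that, for all $f$ with values in $[0,C]$,*
$$|E_{\hat P}f-\langle f,1+Z\rangle|\le C\Gamma,\qquad\text{where }\ \Gamma=\sum_v(6\gamma_v+3/m_v).$$

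*Proof.* (a) $Z_v$ lies in a space of dimension at most two. By (2), each coefficient in an orthonormal basis has mean zero and variance at most $1/m_v$.

(b) Let $\|g\|=1$. Then $|g_v(b)|\le P_v(b)^{-1/2}\le\sqrt M$ for common $b$. The summands in (2) are thus bounded by $2/\sqrt M$, and their total variance is at most $1/M$. The fourth moment is at most $3/M^2+4/M^2$.

(c) For $P_v(b)>0$, let $\gamma_{vb}=\min\{\Delta_{vb}^2/P_v(b),|\Delta_{vb}|\}$, and let $\gamma_v=\sum_b\gamma_{vb}$. Bernstein's inequality gives $\Pr[m_v\gamma_{vb}\ge s]\le2e^{-3s/8}$, whence $\mathbb Ee^{m_v\gamma_{vb}/4}\le5$. Hölder's inequality gives the bound for $\gamma_v$.

Let $Y_v=\hat P_v/P_v-1$, so that $E_P\min\{Y_v^2,|Y_v|\}=\gamma_v$. Consider in turn the functions
$$\prod(1+Y_v),\qquad\prod(1+\tilde Y_v),\qquad1+\sum\tilde Y_v,\qquad1+\sum Y_v.$$
By (1) and Lemma 3.2, the inner product with $f$ changes by at most $2C\sum\gamma_v$, $C\sum\gamma_v$ and $2C\sum\gamma_v$ in the three transitions. The first uses the subadditivity of $L^1$ distance over product distributions.

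Finally, replacing $Y_v$ by $Z_v$ changes the inner product by at most $C|\Delta_{vb}|\le C(\gamma_{vb}+1/m_v)$ for each uncommon $b$. $\square$

**Lemma 3.5 (from [KR05, Theorem 1.1(c)]).** *Let $S$ be the maximum of finitely many sums $\sum_ks^k(X_k)$, where the $X_k$ are independent. Suppose each term is centered and bounded by $b$ in absolute value, and each sum has variance at most $v$. Then, for $y>0$,*
$$\Pr[S\ge\mathbb ES+y]\le\exp\Big(-\frac{y^2}{2v+4b\,\mathbb ES+3by}\Big).$$

Consequently, $S\le2\mathbb ES+\sqrt{2vt}+4bt$ with probability at least $1-e^{-t}$.

*Proof of Theorem 1.* By Lemma 3.1, it suffices to bound the excess in $G'$, where $CK/M\le3R$. Let $t=\ln(2/\delta)$. We may assume $t\le M$, since no excess is greater than $C$. Put $B=R+C\sqrt{t/M}$.

Let $f^*$ be optimal under $P$, and let $\hat f$ be the strategy returned. Fix $\rho>0$. Let $\mathcal F$ be the polytope of convex combinations of strategies that have excess at most $\rho$, and let
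$$S=\max_{f\in\mathcal F}\langle f^*-f,Z\rangle .$$

Lemma 3.3(a), applied to $8Z$, shows that every $f\in\mathcal F$ satisfies
$$-\langle f,Z\rangle\le\rho/8+N(Z)+40C\|Z\|^2.$$
Also $\mathbb E\langle f^*,Z\rangle=0$. Lemmas 3.1, 3.3(b) and 3.4 therefore give $\mathbb ES\le\rho/8+O(R)$.

By (2), Lemma 3.5 applies to the vertices of $\mathcal F$, with $b=2C/M$ and $v=C^2/M$. So $S\le\rho/4+O(B)$, except with probability $\delta/2$. By Markov's inequality, $\sum\gamma_v\le12(K\ln5+t)/M$, except with probability $\delta/2$. Outside these two events,
$$S+2C\Gamma\le\rho/4+\kappa'B$$
for an absolute constant $\kappa'$.

Take $\rho=2\kappa'B$, and suppose that $\hat f$ has excess greater than $\rho$. Some convex combination $f$ of $\hat f$ and $f^*$ then has excess exactly $\rho$, and it satisfies $E_{\hat P}f\le E_{\hat P}f^*$. By Lemma 3.4(c),
$$\rho=E_P[f-f^*]\le\langle f^*-f,Z\rangle+2C\Gamma\le3\rho/4,$$
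a contradiction. $\square$

**Efficiency.** MERGE and FIND-PROBS take $O(M|G|)$ arithmetic operations. If $G$ is disjunctive, optimizing $G'$ is a sequencing problem with tree precedence constraints, which is solvable in polynomial time [Gar73].

In general, dynamic programming over at most $4^K$ states suffices. For the value of $M$ in Theorem 1,
$$K\le3\sqrt{n_{\rm eff}M}\lesssim(1+C/\epsilon)(n_{\rm eff}+\ln(2/\delta)).$$
We do not claim polynomial time for all and-or trees. [GO91] cites a polynomial optimizer for that class, but later papers treat its existence as an open problem [GHJM06, HKLW22].

## 4 Limits and Extensions

### 4.1 Can Fewer Queries Suffice?

**Theorem 2.** *Let $G$ be a disjunctive tree of depth $d$ with $\ell_1\le C/4$, and let $\delta\le1/16$. For every learner that uses $M$ queries, there is a product distribution under which, with probability greater than $\delta$, the excess is at least a positive absolute constant times*
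$$\frac{R(M)}{\min\{d,\ln n\}}+C\min\Big\{1,\sqrt{\frac{\ln(1/\delta)}M}\Big\}.$$

The proof is in Appendix B. Every list $\ell_1,\dots,\ell_n$ arises from a tree of depth one. So, under these restrictions on $\ell_1$ and $\delta$, Theorem 1 (capped at the trivial bound $C$) is the best possible bound in terms of the path costs, up to a constant factor.

For an individual disjunctive tree with $\ell_1\le C/4$, the two bounds on the excess differ by a factor $O(\min\{d,\ln n\})$. We do not close this gap for deep trees.

### 4.2 Fewer Retrievals, and Other Knowledge Bases

[GO91, Section 4] also considers trying different retrievals different numbers of times, and graphs that are not trees. We can treat both when rule applications are free.

**Theorem 3.** *Suppose the answer to a query is an arbitrary known Boolean function of $n$ independent retrievals. Retrieval $i$ costs $c_i$, there are no other costs, and $C=\sum_i c_i$. Given $m_i\ge0$ trials of retrieval $i$, a learner with access to an exact optimizer can achieve expected excess $O(R')$, where*
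$$R'=\sum_i\min\Big\{c_i,\sqrt{c_iC/m_i}\Big\}.$$
*If the function is the disjunction and every $c_i\le C/4$, then every learner given these trials has expected excess $\Omega(R')$ for some product distribution.*

Taking $m_i$ proportional to $c_i^{1/3}$, rounded down, gives expected excess $\epsilon$ from $O(C(\sum_ic_i^{1/3})^3/\epsilon^2)$ retrievals in total. By Hölder's inequality, this is never worse than the $O(n^2C^2/\epsilon^2)$ retrievals implied by [GHTZ21].

*Proof.* The lower bound is in Appendix B. For the upper bound, the learned strategy first performs every retrieval with $c_im_i<C$, at total cost at most $R'$. It then acts optimally for the observed frequencies.

Condition on the outcomes of these first retrievals. The optimal remaining costs average to at most $\mathrm{OPT}(P)$, so it suffices to treat the remaining problem, in which $\sum_iC/m_i\le R'$.

Let $D_i=2Z_i$ and $\omega_i=P\prod_{j\le i}(1+\tilde D_j)$. Let $V(x_i)$ be the optimal cost under $\omega_{i-1}$ when $x_i$ is revealed free of charge. Suppose $f$ has excess $g$ under $\omega_{i-1}$. Then $r=E_{\omega_{i-1}}[f\mid x_i]-V(x_i)$ lies in $[0,C]$. Its mean is at most $g+c_i$, since one can begin by buying $x_i$. Hence
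$$|\langle r,\tilde D_i\rangle|\le\|D_i\|\sqrt{C(g+c_i)}\le g+C\|D_i\|^2+\|D_i\|\sqrt{Cc_i}.$$

Since $E_{\omega_i}f=\mathrm{OPT}(\omega_{i-1})+g+\langle V+r,\tilde D_i\rangle$, this and (1) give
$$\mathrm{OPT}(\omega_i)\ge\mathrm{OPT}(\omega_{i-1})+\langle V,D_i\rangle-3C\|D_i\|^2-\|D_i\|\sqrt{Cc_i}.$$
The function $V$ depends on the sample only through $D_1,\dots,D_{i-1}$, so $\mathbb E\langle V,D_i\rangle=0$. Summing over $i$, and using (1) and Lemmas 3.2 and 3.4(a), we obtain
$$\mathbb E\min_f\langle f,1+2Z\rangle\ge\mathrm{OPT}(P)-O(R').$$

Finally, let $\hat f$ and $f^*$ be optimal under $\hat P$ and $P$ respectively. Lemma 3.4(c) gives
$$E_P\hat f=2\langle\hat f,1+Z\rangle-\langle\hat f,1+2Z\rangle\le2\langle f^*,1+Z\rangle+4C\Gamma-\min_f\langle f,1+2Z\rangle.$$
Since $\mathbb E\gamma_i\lesssim1/m_i$, the right side has expectation at most $\mathrm{OPT}(P)+O(R')$. $\square$

## 5 Conclusion

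The task and the estimate-then-optimize design are due to Greiner and Orponen [GO91, GO96]. The closest later result is [GHTZ21], which learns the whole distribution in total variation and so pays for every coordinate. Boodaghians et al. [BFLL20] carry its techniques over to Pandora's problem on trees, with a sample size essentially linear in the number of boxes.

A related line of work learns online, seeing only the tests it performs [AGNZ24]. In that model, Harada, Kawase and Sumita [HKS26] obtain regret $\tilde O(C\sqrt{nT})$ over $T$ queries, with a refinement in terms of the optimal cost. Their feedback is weaker than ours, and their bounds retain the parameter $n$.

The proofs borrow several ideas. The restriction to $\mathcal F$ in Theorem 1 is the localization method of statistical learning [BBM05]. Appendix A uses heavy paths [ST83], the performance difference identity [KL02], and an information relaxation in the spirit of [BSS10]. Appendix B combines the classical exchange argument [SK75] with Assouad's method and the two-point method [Tsy09]. A sum of the same form as $R(M)/C$ governs the $L^1$ error of an empirical distribution [BK13].

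In summary, for and-or trees with independent retrievals, the number of retrievals in the PAO sample bound can be replaced by $n_{\rm eff}$. Two questions remain open: the exact rate for each individual deep tree, and whether the same savings are possible when training queries are only partly observed.

## A Proof of the Sensitivity Lemma

### A.1 The Seminorm

**Heavy paths.** Let $w(v)$ be the total cost of the subtree at $v$. Join each internal node to one child with the largest $w$, and call the other children *light*. For each resulting *heavy path* $\pi$, let $W_\pi$ be the value of $w$ at its top. We claim that
$$\sum_\pi\sqrt{W_\pi}\le2\sum_k\sqrt{L_k}.\tag{3}$$

Restrict the paths given in the lemma to the subtree at $v$, and let $\Phi(v)$ be the sum of the square roots of their costs. We show by induction that the sum of $\sqrt w$ over the light nodes strictly below $v$ is at most $2(\Phi(v)-\sqrt{w(v)})$.

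At a leaf, both sides are zero. If the children of $v$ have weights $w_1\ge w_2\ge\cdots$, with sum $w'$, then $\sqrt{w'}\le\sqrt{w_1}+\frac12\sum_{j\ge2}\sqrt{w_j}$. The sum in question is therefore at most $2(\sum_{\text{children}}\Phi-\sqrt{w'})$. Adding $v$ lengthens a path of cost at most $w'$. By concavity, this increases $\Phi$ by at least $\sqrt{w(v)}-\sqrt{w'}$, which completes the induction. At the root we obtain (3).

**Items and symbols.** List the *items* of a heavy path from the top down. Each node on the path *carries* first itself, as an item of weight zero, and then its light subtrees, each weighted by its total cost. Write $w_j$ for the weight of item $j$. Its *position* $a_j$ is the cost of the path from the top through the node carrying it.

Each item has a *symbol*. For a node, this is its outcome. For a light subtree, it is the subtree's value if that value decides the parent's gate ($1$ under "or", $0$ under "and"), and $*$ otherwise.

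For an interval $I$ of items, let $\sigma(I)$ be its first symbol other than $*$, or $*$ if there is none. The value of the top of the path is the symbol of the entire list. In particular, the root value depends on the outcomes inside $I$ only through $\sigma(I)$.

**Steps.** Fix a heavy path with $W=W_\pi>0$. Lay its items end to end as segments of lengths $w_j$, starting at $0$, and let $\xi_j$ be their midpoints. For $i\ge0$, put
$$s_i=2W8^{-i},\qquad\lambda_i=2W2^{-i},\qquad T_i=\sum_j\min\{w_j,s_i\}.$$
Partition the items into intervals according to the pair $(\lfloor\xi_j/s_i\rfloor,\lfloor a_j/\lambda_i\rfloor)$. Partition $0$ has a single interval. *Step $i$* passes from partition $i$ to partition $i+1$, splitting each interval into at most 16 *parts*.

Eventually, every interval with several items has zero weight and a single position. One *final step* splits these intervals into single items. If $W=0$, this is the only step.

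An interval is *active* in a step if that step splits it. For each step, let $H$ be the total weight of its active intervals, and let $\lambda$ be the largest difference of positions within one of them.

A final step has $H=\lambda=0$. In step $i$, every item of an active interval has weight below $2s_i$, so $H\le2T_i$; also $\lambda\le\lambda_i$. The number $n_i$ of intervals in partition $i$ satisfies
$$n_i\le2^i+3T_i/s_i.\tag{4}$$
To see this, consider a grid cell of length $s_i$ that contains a midpoint. Unless it is the last cell, it either is covered by segments shorter than $s_i$, or contains an endpoint or the midpoint of a segment of length at least $s_i$. So the first coordinate of the pair takes at most $1+3T_i/s_i$ values. The second takes at most $2^i$ values, and both are monotone in $j$.

**Decomposing $Z$.** For an interval $I$, let $Z_I=E_P[Z\mid\sigma(I)]$. For an active interval $I$ with parts $J$, let $D_I=\sum_JZ_J-Z_I$.

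Because $Z$ is additive and $P$ is a product, $\sum_JZ_J$ is the conditional expectation of $Z$ given all the $\sigma(J)$. Hence
$$E_P[D_I\mid\sigma(I)]=0,\qquad\|D_I\|^2=\sum_J\|Z_J\|^2-\|Z_I\|^2.$$
The symbol of a light subtree and the symbol of its own heavy path's full list determine each other. The sums over all steps of all paths therefore telescope:
$$Z=Z_0+\sum_ID_I,\qquad\sum_I\|D_I\|^2\le\|Z\|^2,\tag{5}$$
where $Z_0$ is the conditional expectation of $Z$ given the root value.

For each step, let $\nu^2=\sum_I\|D_I\|^2$ and $\nu_{\max}=\max_I\|D_I\|$, both taken over its active intervals. Define
$$N(Z)=C\|Z_0\|+\sum_{\text{steps}}\Big(2\nu\sqrt{CH}+\nu_{\max}\sqrt{C\lambda}\Big).$$

*Proof of Lemma 3.3(b).* Each $Z_J$ is the projection of $Z$ onto a fixed space of dimension at most two, so $\mathbb E\|Z_J\|^4\lesssim M^{-2}$. The same holds for $Z_0$, and for each $D_I$ in a non-final step. Thus step $i$ has $\mathbb E\nu\lesssim\sqrt{n_i/M}$ and $\mathbb E\nu_{\max}\lesssim n_i^{1/4}/\sqrt M$.

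The expected contribution of step $i$ is therefore at most a constant times $\sqrt{C/M}$ times
$$\sqrt{n_iT_i}+n_i^{1/4}\sqrt{\lambda_i}\ \le\ 2n_i\sqrt{s_i}+\frac{T_i}{\sqrt{s_i}}+\lambda_i^{2/3}s_i^{-1/6}\ \lesssim\ 2^{-i/6}\sqrt W+\frac{T_i}{\sqrt{s_i}}.$$
The first inequality is the weighted arithmetic–geometric mean inequality, and the second uses (4). Summing geometric series,
$$\sum_i\frac{T_i}{\sqrt{s_i}}=\sum_j\sum_i\min\Big\{\frac{w_j}{\sqrt{s_i}},\sqrt{s_i}\Big\}\lesssim\sum_j\sqrt{w_j}.$$
Each light subtree is an item of exactly one heavy path, and its weight is the $W_\pi$ of another. Hence $\mathbb EN(Z)\lesssim\sqrt{C/M}\sum_\pi\sqrt{W_\pi}$, and (3) finishes the proof. $\square$

### A.2 One Step

Fix a step on a heavy path $\pi$. Let $x_I$ denote the outcomes inside the active interval $I$, and $x_0$ the outcomes outside all active intervals. An item is *active* if its interval is.

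**Lemma A.1.** *Let $\omega$ be a distribution such that:*

*(i) $x_0$ and the blocks $x_I$ are mutually independent;*

*(ii) given the symbols of all items of $I$, the contents of these items are independent, and the law of each depends only on its own symbol.*

*For each active $I$, let $D_I$ be a function of the item symbols in $I$, with $|D_I|\le1/2$ and $E_\omega[D_I\mid\sigma(I)]=0$. Compute $\nu$ and $\nu_{\max}$ under $\omega$. Then $\omega'=\omega\prod_I(1+D_I)$ satisfies*
$$\mathrm{OPT}(\omega')\ge\mathrm{OPT}(\omega)-2\nu\sqrt{CH}-\nu_{\max}\sqrt{C\lambda}-2C\nu^2 .$$

*Proof.* Expectations and norms here are under $\omega$. Fix a strategy $\Theta$ with cost $f$ and excess $g$, and let $D=\sum_ID_I$, so that $\|D\|=\nu$.

*A relaxed search.* Say that $I$ is *entered* when the node carrying its first item is visited. A relaxed search has the usual moves and costs, and observes the coordinates of $x_0$ as usual. It learns $\sigma(I)$ on entering $I$, and nothing else about $x_I$. It may stop when this information determines the root.

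Let $V(s)$ be its optimal expected remaining cost in state $s$, and $V_0$ the initial value. Then
$$\mathrm{OPT}(\omega)\le V_0+H+\lambda.\tag{6}$$
Indeed, a real strategy can imitate a relaxed one by searching all of $I$ on entering it. This adds at most $H$ for light subtrees. It adds at most $\lambda$ for the nodes of $\pi$ below the deepest one that the relaxed search visits.

Now follow the relaxed state along the run of $\Theta$. When $\Theta$ stops, the relaxed search may stop too. This is because $\Theta$ has seen only entered blocks, and these affect the root only through their symbols.

For a move from $s$ to $s'$ that visits $v$, let $\alpha=c(v)+E[V(s')\mid s]-V(s)$. Then $\alpha\ge0$ by the optimality of $V$. Also $\alpha\le c(v)$, since a free visit cannot hurt. Summing over the moves,
$$f=V_0+A+U,\qquad A=\sum\alpha\in[0,C],\qquad U=\sum\big(V(s')-E[V(s')\mid s]\big).$$

By (i), the terms of $U$ are martingale differences for the filtration that reveals the visited part of $x_0$ and the whole of each entered block. The same is true under $\omega(1+D_I)$, which satisfies (i) with the same laws for $x_0$ and for the interval symbols. Thus $EU=0$ and $E[UD_I]=0$. With (6), this gives
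$$E[fD]=E[AD],\qquad EA\le g+H+\lambda.\tag{7}$$

Let $\tau$ be the first active item whose symbol is not $*$. Let $T$ be the time just after $\Theta$ visits the node carrying $\tau$. If there is no such item or no such visit, let $T$ be the end of the run. Split
$$A=A_0+\sum_IA_I+A_+ .$$
Here $A_+$ collects the moves after $T$. Among the other moves, $A_I$ collects those begun while $I$ is the last active interval entered, and $A_0$ those begun before any is entered.

*Moves after $T$.* Modify $\Theta$ to search every active light subtree as soon as its carrying node is visited, at extra cost at most $H$. The modified strategy recognizes $T$. If it has found $\tau$, it knows $\sigma(I)$ for each active interval up to the one containing $\tau$.

The symbols of later active intervals no longer affect the root, and they are independent of everything that does. So some optimal relaxed continuation ignores them, and the modified strategy can switch to it. Hence
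$$\mathrm{OPT}(\omega)\le E[\text{cost of }\Theta\text{ up to }T]+H+EV(s_T)=Ef-EA_++H.$$
It follows that $EA_+\le g+H$. Since $0\le A_+\le C$,
$$|E[A_+D]|\le\nu\sqrt{C(g+H)}.\tag{8}$$

*Moves up to $T$.* Neither $A_0$ nor any $A_J$ with $J$ before $I$ depends on $x_I$, so these are orthogonal to $D_I$.

If $J$ comes after $I$ and $A_J\ne0$, then $\sigma(I)=*$. This event fixes every symbol in $I$, so $D_I$ vanishes on it, having conditional mean zero. Only the terms $E[A_ID_I]$ remain.

Form $x^\circ$ from $x$ by redrawing each active item whose symbol is not $*$ from its law given the symbol $*$. If that symbol has probability zero, use fixed contents. By (i) and (ii), $x^\circ$ is independent of the active symbols of $x$. Moreover, $\Theta$ makes the same moves on $x$ and on $x^\circ$ up to time $T$.

Let $t_I$ be the expected cost of the moves that $\Theta$ begins on $x^\circ$ while $I$ is the last active interval entered. Then $\sum_It_I\le C$, and
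$$\bar A_I:=E[A_I\mid\text{item symbols in }I]\le t_I .$$
Therefore $|E[A_ID_I]|=|E[\bar A_ID_I]|\le\|D_I\|\sqrt{t_I\,EA_I}$. Cauchy–Schwarz and (7) give
$$\sum_I|E[A_ID_I]|\le\nu_{\max}\sqrt{C(g+H+\lambda)}.\tag{9}$$

*Conclusion.* Combine (7), (8) and (9), using $\nu_{\max}\le\nu$ and $2\nu\sqrt{Cg}\le g+C\nu^2$:
$$|E[fD]|\le g+C\nu^2+2\nu\sqrt{CH}+\nu_{\max}\sqrt{C\lambda}.$$
Lemma 3.2 gives $E_{\omega'}f\ge\mathrm{OPT}(\omega)+g+E[fD]-C\nu^2$. The terms $g$ cancel, and $\Theta$ was arbitrary. $\square$

### A.3 All Steps

*Proof of Lemma 3.3(a).* Clip each $D_I$ in (5) with respect to $\sigma(I)$. Order the steps from the bottom up: a heavy path comes after all paths inside its light subtrees, and the steps of one path run from finest to coarsest. Starting from $P$, multiply at each step by $\prod_I(1+\tilde D_I)$ over its active intervals. Let $\omega$ be the current measure.

An interval treated earlier is either disjoint from one treated later, or contained in one of its parts. So each later factor depends on an earlier interval $I$ only through $\sigma(I)$. Since $E_P[\tilde D_I\mid\sigma(I)]=0$, the factors can be integrated out one at a time, earliest first.

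This shows that $\omega$ is always a probability distribution. It also shows that, for any untreated interval, the symbols of its parts have the same joint law under $\omega$ as under $P$. The conditional means and norms of the next $\tilde D_I$ are therefore unchanged.

Each earlier factor is a function either of $x_0$ or of a single block $x_I$ of the next step, which gives (i). A factor inside $I$ is a function either of the item symbols or of the contents of a single item, which gives (ii).

Thus Lemma A.1 applies at every step. Since $\|\tilde D_I\|\le\|D_I\|$, the final $\omega$ satisfies
$$\mathrm{OPT}(\omega)\ge\mathrm{OPT}(P)-\big(N(Z)-C\|Z_0\|\big)-2C\|Z\|^2.$$
On the other hand, (5), (1) and Lemma 3.2 give
$$\langle f,1+Z\rangle\ge\Big\langle f,1+\sum_I\tilde D_I\Big\rangle-C\|Z_0\|-2C\|Z\|^2\ge E_\omega f-C\|Z_0\|-3C\|Z\|^2 .$$
Since $E_\omega f\ge\mathrm{OPT}(\omega)$, the lemma follows. $\square$

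## B Proofs of the Lower Bounds

### B.1 Excess and Inversions

Fix a list of the leaves of a disjunctive tree. The *share* of leaf $k$ consists of the nodes on its root path that lie on no earlier leaf's root path. Let $b_k$ be the cost of this share. Give the leaf success probability $p_k=r_kb_k/(4C)$, for a *rate* $r_k\in[0,2]$. Then $\sum p_k\le1/2$.

A strategy tries the leaves in some order as long as all of them fail. Its expected cost is at least
$$F=\sum_kb_k\prod_{j\text{ tried before }k}(1-p_j).$$

In each construction below, some order of non-increasing rate has the property that every leaf's root path is covered by its own share and the shares of earlier leaves. The strategy following that order costs exactly its $F$.

Suppose $i$ immediately precedes $j$ and $r_i<r_j$. Exchanging them lowers $F$ by $b_ib_j(r_j-r_i)/(4C)$ times the probability that all earlier leaves fail, and that probability is at least $1/2$. Sorting by such exchanges shows that
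$$\text{excess}\ \ge\ \frac1{8C}\sum_{i\text{ tried before }j}b_ib_j\max\{r_j-r_i,0\}.\tag{10}$$

We also need a bound on information. For $\eta\le1/2$, consider one trial of leaf $k$ at rate $1+\eta$ and at rate $1-\eta$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\le3b_k\eta^2/C.\tag{11}$$

### B.2 Proof of Theorem 2

Draw the tree in the plane. Let $z$ be the first leaf for which the nodes strictly to the left of its root path cost at least $C/4$. This cost grows by at most $\ell_1\le C/4$ from one leaf to the next, so it is below $C/2$. The nodes strictly to the right therefore cost at least $C/4$ as well.

**The confidence term.** List $z$, then the leaves to its left, then those to its right. Give $z$ rate $2$ and the right leaves rate $1$. Give all the left leaves rate $1+\eta$, or all of them rate $1-\eta$, where
$$\eta=\min\Big\{\frac12,\sqrt{\frac{\ln(1/(8\delta))}{3M}}\Big\}.$$

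Weight each left–right pair $(i,j)$ by $b_ib_j$. Every order inverts at least half of this weight under one of the two hypotheses. By (10), its excess under that hypothesis is at least $C\eta/256$.

By (11), the divergence between the two laws of the sample is at most $\ln(1/(8\delta))$. The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, which is at least $4\delta$. So under one hypothesis the excess is at least $C\eta/256$ with probability at least $2\delta$.

Since $\ln(1/(8\delta))\ge\frac14\ln(1/\delta)$, this gives the second term of the theorem. That term is at least $\varphi(C)=C/\sqrt M$.

**Choosing subtrees.** For a nonempty set $X$ of leaves, consider the maximal subtrees containing no leaf of $X$. Let $Q(X)$ be the sum of $\varphi(\text{height})$ over them, and let $Q=\max_XQ(X)$. We claim that
$$R\le\varphi(C)+\min\{d,3\ln n\}\,Q.\tag{12}$$

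For the bound with $d$, give the root's long path generation $0$, and give a path hanging from generation $i-1$ generation $i$. No generation exceeds $d$. If $X$ consists of the leaves of generations less than $i$, then $Q(X)$ is the contribution of generation $i$ to $R$.

For the other bound, fix $k\ge2$. On each of the $k$ longest paths, take the lowest node of height at least $\ell_k$. None of these nodes is an ancestor of another. Order them from left to right, and let $X$ contain one leaf below each odd-numbered node. The even-numbered nodes then lie in distinct maximal subtrees, so $Q\ge\lfloor k/2\rfloor\varphi(\ell_k)$. Hence $\varphi(\ell_k)\le3Q/k$, and summing over $k\ge2$ proves (12).

**The main term.** Take $X$ attaining $Q$. At most one of its subtrees contains $z$. By symmetry, we may assume that those to the left of $z$ contribute at least $(Q-\varphi(C))/2$. List the leaves in four groups:

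1. $z$ and the leaves of $X$ to its left, with rate $2$;
2. the *test* leaves, one ending a most costly path in each of these left subtrees, with rates $1\pm\eta_j$;
3. the *reference* leaves, namely all leaves to the right of $z$, with rate $1$;
4. all other leaves, with rate $0$.

The parent of each of these left subtrees is an ancestor of some leaf of $X$. If that leaf is not to the left of $z$, the parent is also an ancestor of $z$. In both cases the parent lies on a root path of the first group.

Thus the share $b_j$ of a test leaf costs exactly the height of its subtree. Also, the property required in B.1 holds for all choices of sign. The shares of the reference leaves cost at least $C/4$ in total.

Choose the signs independently and uniformly, and put $\eta_j=\frac16\min\{1,\sqrt{C/(Mb_j)}\}$. Let $e_j$ be the fraction, by cost, of the reference leaves that are inverted with test leaf $j$. By (10),
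$$\text{excess}\ge\frac1{192}\sum_j\varphi(b_j)\,e_j.\tag{13}$$

By (11) and Pinsker's inequality, changing sign $j$ moves the law of the sample by at most $\sqrt{1/24}<1/4$ in total variation. For a fixed order, the same change replaces $e_j$ by $1-e_j$. Hence $\mathbb Ee_j\ge3/8$.

The $\varphi$-weighted average of the $e_j$ lies in $[0,1]$, so it exceeds $1/8$ with probability at least $2/7$. For some fixed signs, the excess is therefore at least $(Q-\varphi(C))/3072$ with probability at least $2/7>\delta$.

Taking the better of the two constructions and applying (12) proves the theorem. $\square$

### B.3 The Lower Bound in Theorem 3

Here the tree has depth one, so $b_i=c_i$ and every order costs exactly its $F$. Split the retrievals into two sets, each of cost at least $C/4$. Use the set that contributes more to $R'$ as the test leaves, and the other as the reference leaves.

Put $\eta_j=\frac16\min\{1,\sqrt{C/(m_jc_j)}\}$. Then (13) holds with $\min\{c_j,\sqrt{c_jC/m_j}\}$ in place of $\varphi(b_j)$, and $\mathbb Ee_j\ge3/8$ as before. For some fixed signs, the expected excess is at least $R'/1024$. $\square$
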